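# Lifted Q-Measure-Learning: Minimax Rates and Regret from One Trajectory under Realizability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the optimal action-value function $Q^*$ of a $\gamma$-discounted Markov decision process can be learned along one trajectory, when $Q^*$ is only known to lie in a class of metric entropy $\delta^{-s}$. We assume no mixing, stationarity, coverage of states or Bellman completeness. Suppose every action has probability at least $c$ at every step, and put $p=\log(1/c)/\log(1/\gamma)$. Up to logarithmic factors, the minimax error after $n$ steps is $n^{-1/\max\{2+s,\,p\}}$. For an agent that chooses among $m$ actions and is never reset, the minimax regret is $n^{1-1/\max\{2+s,\,p+1\}+o(1)}$, with $c=1/m$. The algorithms keep signed measures of temporal-difference errors on the graph of their own predictions. For Hölder classes, the optimal error is attained with sublinear memory and sublinear time per step. For balls in reproducing kernel Hilbert spaces of any dimension, a spectral variant runs in polynomial time, and its sample exponents are within an additive $4$ of optimal.

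## 1 Introduction

Consider a discounted Markov decision process (MDP) with a general state space and $m$ actions, observed along a single trajectory. Q-Measure-Learning (Wang, 2026a) estimates $Q^*$ by placing weights on the visited state-action pairs and smoothing them with a kernel. It converges when the behavior chain is uniformly ergodic. Its limit is a smoothed version of $Q^*$, and the explicit bias bound requires a stationary density bounded above and below.

Conditions of this kind run through the theory of continuous-state reinforcement learning (RL). We ask what can be learned with only two hypotheses: actions are randomized, and $Q^*$ belongs to a known class.

The answer depends on two numbers. One is the entropy exponent $s$ of the class, for which regression to accuracy $\epsilon$ costs $\epsilon^{-(2+s)}$ samples. The other is
$$p:=\frac{\log(1/c)}{\log(1/\gamma)},\tag{1.1}$$
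where $c$ is the smallest action probability. A reward that is $h$ steps away is worth $\epsilon=\gamma^h$, and it may be seen only once in $c^{-h}=\epsilon^{-p}$ steps. We prove that learning $Q^*$ costs the larger of these two amounts, rather than their product.

In the table, an exponent $\beta$ means error $n^{-1/\beta}$ or regret $n^{1-1/\beta}$. For regret, $c=1/m$. Entries without "at most" are exact in the worst case over classes of that type.

| Class containing $Q^*$ | Error exponent | Regret exponent |
|---|---|---|
| Entropy $\delta^{-s}$ | $\max\{2+s,p\}$ | $\max\{2+s,p+1\}$ |
| $\alpha$-Hölder on $[0,1]^d$ | $\max\{2+d/\alpha,p\}$ | at most $\max\{2+d/\alpha,p+1\}$ |
| Kernel ball | $\max\{4,p\}$ | $\max\{4,p+1\}$ |
| Kernel ball, in polynomial time | at most $p+4$ | at most $p+5$ |

Our algorithms lift the Q-measure by one dimension. An atom sits at a pair $(z,u)$, where $z$ was visited and $u$ was the value predicted there. Its weight is the temporal-difference (TD) error. Integrating a suitable function of $Q^*(z)-u$ against this measure detects the learner's errors. Although $Q^*$ is unknown, each prediction can be chosen to keep this integral small for all candidates at once. This replaces the local averaging that makes kernel smoothing stable, and it works for any class.

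The results appear in the following order.

- Sections 2 and 3 define the lifted Q-measure, prove a contraction inequality for it, and give the algorithm.
- Section 4 bounds the expected number of errors larger than $\epsilon$, for all $\epsilon$ simultaneously. Under ergodicity it also produces a single near-optimal policy.
- Section 5 constructs an agent with the optimal regret exponent.
- Section 6 proves the matching lower bounds.
- Section 7 gives the polynomial-time algorithm for kernels.

The general algorithm enumerates a cover of the class, so it is not always efficient. We do not know whether the exact exponents for kernels can be attained in polynomial time.

### 1.1 Related work

Averaging architectures preserve the sup-norm contraction (Gordon, 1995). Wang (2026b) extends Q-Measure-Learning and obtains $\tilde O(n^{-1/2})$ convergence to an approximate fixed point under uniform ergodicity. Shah and Xie (2018) and Zhao and Lai (2023) obtain sup-norm rates to $Q^*$ for Lipschitz models whose trajectory covers the state space. We measure error along the trajectory, since without coverage some regions are never seen. Guarantees for linear and kernel Q-learning usually require Bellman backups to stay in or near the class (Chen et al., 2023; Yeh et al., 2023).

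Under realizability alone, the closest positive result is that of Xie and Jiang (2021). It uses independent transitions, a strong concentrability condition, and a tournament over level sets of candidate functions. Importance-weighted policy search (Kearns et al., 1999) avoids concentrability, but it uses restarts and gives the exponent $p+2+s$ in our notation. Known statistical and computational barriers (Weisz et al., 2021; Foster et al., 2022; Kane et al., 2022) exclude, in related models, guarantees that are also polynomial in the horizon. We fix $\gamma$ and find the exponent. For small $\gamma$, our regret exponent is that of nonparametric contextual bandits (Foster and Rakhlin, 2020).

Our prediction rule is an instance of defensive forecasting (Vovk et al., 2005). Tests that depend on both the input and the prediction come from multicalibration (Hébert-Johnson et al., 2018; Dwork et al., 2024). Van der Laan and Kallus (2025) calibrate Bellman residuals for policy evaluation.

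We also borrow several standard tools:

- sequential covers (Ben-David et al., 2009; Rakhlin et al., 2015);
- layered action elimination (Auer, 2002);
- interleaving for delayed feedback (Weinberger and Ordentlich, 2002);
- matrix multiplicative weights (Arora and Kale, 2007; Hazan et al., 2012).

The lower bounds adapt the standard combination lock and the hidden-leaf tree of Kearns et al. (2002).

## 2 Notations and Assumptions

Let $\mathbb X$ be a standard Borel space, let $\mathbb A=\{1,\dots,m\}$ with $m\ge2$, and let $\mathbb Z=\mathbb X\times\mathbb A$. Fix $\gamma\in(0,1)$ and $n\ge2$. Given the past, $(R_{t+1},X_{t+1})$ is drawn from an unknown Markov kernel evaluated at $Z_t=(X_t,A_t)$. Rewards are scaled so that $|R_{t+1}|\le1-\gamma$, and hence $|Q^*|\le1$. Put $V^*(x)=\max_aQ^*(x,a)$.

Let $\mathcal H_t$ be the history up to the arrival of $X_t$. Let $\mathcal H_t^+$ also contain $A_t$ and any randomization made at time $t$. By the Bellman equation,
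$$\xi_{t+1}:=R_{t+1}+\gamma V^*(X_{t+1})-Q^*(Z_t)\tag{2.1}$$
has mean zero given $\mathcal H_t^+$. Conditionally, it lies in an interval of length $2$.

An estimator reports an $\mathcal H_t$-measurable vector $q_t\in[-1,1]^{\mathbb A}$. Define $\Delta_t:=\max_a|q_t(a)-Q^*(X_t,a)|$ and
$$\mathrm{Err}_n:=\frac1n\sum_{t<n}E\Delta_t,\qquad \mathrm{Reg}_n:=\sum_{t<n}E\big[V^*(X_t)-Q^*(Z_t)\big].$$
The discounted regret $\sum_{t<n}E[V^*(X_t)-\sum_{i\ge0}\gamma^iR_{t+i+1}]$ of He et al. (2021) has the same order. Indeed, telescoping (2.1) places it between $\mathrm{Reg}_n$ and $\mathrm{Reg}_n/(1-\gamma)+2/(1-\gamma)^2$.

Unless stated otherwise, constants $C$ depend only on $\gamma,c,m,s$. The symbol $\tilde O$ hides such constants and powers of $\log n$.

**Assumption 1 (Randomized behavior).** For some $c\in(0,1/m]$, we have $P(A_t=a\mid\mathcal H_t)\ge c$ for all $t$ and $a$.

The behavior may depend on the whole history, including the estimates. We use Assumption 1 only for estimation. In statements about regret, the agent chooses the actions and $p$ is given by (1.1) with $c=1/m$.

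An *expert* $g$ is a measurable rule that produces a vector $g_t\in[-1,1]^{\mathbb A}$ from $X_0,\dots,X_t$. A fixed function is an expert, with $g_t(a)=g(X_t,a)$.

**Assumption 2 (Realizability).** $Q^*$ belongs to a known class $\mathcal F$ of functions $\mathbb Z\to[-1,1]$. There are $s\ge0$ and $K\ge1$ such that, for each $\delta\in(0,1]$, some set $\mathcal G_\delta$ of experts has the following two properties.

1. $\log|\mathcal G_\delta|\le K\delta^{-s}$.
2. For every $f\in\mathcal F$ and every state sequence, some $g\in\mathcal G_\delta$ satisfies $|g_t(a)-f(X_t,a)|\le\delta$ for all $t\le n$ and all $a$.

Any sup-norm cover qualifies. Thus finite classes have $s=0$, and $\alpha$-Hölder balls on $[0,1]^d$ have $s=d/\alpha$ (Kolmogorov and Tikhomirov, 1959). Adaptive experts let us treat kernels without reference to dimension.

**Proposition 2.1 (Kernel balls).** Let $\kappa$ be a measurable positive semidefinite kernel on $\mathbb Z$ with $\kappa(z,z)\le1$, and let $\|\cdot\|_\kappa$ be its Hilbert norm. The class $\{f:\|f\|_\kappa\le B,\ |f|\le1\}$ has covers as in Assumption 2, with $s=2$ and $K=1+B^2\log(2m(n+1)+1)$.

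The proof is standard and is given in Appendix A.

### 2.1 Lifted Q-Measure

The basic component, which we call a *rung*, performs one Bellman backup online. Its parameters are a finite set of experts $\mathcal G$, a resolution $\delta\in(0,1]$ and an input tolerance $\eta\ge0$.

A rung receives $\mathcal H_t$-measurable estimates $v_t\in[-1,1]$ of $V^*(X_t)$. It is trained at the times when an $\mathcal H_t^+$-measurable flag $I_t\in\{0,1\}$ equals one. If $q_t$ is its prediction, put
$$U_t:=q_t(A_t),\qquad W_{t+1}:=R_{t+1}+\gamma v_{t+1}-U_t\in[-2,2].\tag{2.2}$$

**Definition 1 (Lifted Q-measure).** The lifted Q-measure is the signed measure
$$\nu_t:=\sum_{r<t}I_rW_{r+1}\,\boldsymbol\delta_{(Z_r,U_r)}$$
on $\mathbb Z\times[-1,1]$, stored as the list of its atoms.

To reconstruct a prediction, set $\lambda:=\delta/5$ and
$$\chi(y):=\operatorname{sign}(y)\min\{1,\ (|y|-\gamma\eta-2\delta)_+/\delta\}.$$
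Each expert has tests and a weight, given by
$$\psi_r(g):=I_r\,\chi(g_r(A_r)-U_r),\qquad w_t(g):=\prod_{r<t}\big(1+\lambda W_{r+1}\psi_r(g)\big)>0.$$
For a fixed function $g$, the quantity $\log w_t(g)$ equals $\lambda\int\chi(g(z)-u)\,\nu_t(dz,du)$ to first order.

The prediction $q_t(a)$ is the smallest $u\in[-1,1]$ that solves
$$\sum_{g\in\mathcal G}w_t(g)\,\chi(g_t(a)-u)=0.\tag{2.3}$$
A solution exists because the left side is continuous, nonnegative at $u=-1$ and nonpositive at $u=1$.

**Lemma 1 (Contraction of the excess error).** Suppose that almost surely some $g\in\mathcal G$ satisfies $|g_t(A_t)-Q^*(Z_t)|\le\delta$ for all $t<n$ with $I_t=1$. Then
$$E\sum_{t<n}I_t\big(|U_t-Q^*(Z_t)|-\gamma\eta-4\delta\big)_+\le\gamma\,E\sum_{t<n}I_t\big(|v_{t+1}-V^*(X_{t+1})|-\eta\big)_++\frac{10\log|\mathcal G|}{\delta}.\tag{2.4}$$

*Proof.* All sums over $t$ run over $t<n$. By (2.3), $\sum_gw_t(g)\psi_t(g)=0$. Thus the total weight never changes, and $w_n(g)\le|\mathcal G|$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, every $g$ satisfies
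$$\sum_t\psi_t(g)W_{t+1}\le\frac{\log|\mathcal G|}{\lambda}+4\lambda\sum_t\psi_t(g)^2.$$

By Hoeffding's lemma,
$$M_g:=\exp\Big(-\lambda\sum_t\psi_t(g)\xi_{t+1}-\frac{\lambda^2}{2}\sum_t\psi_t(g)^2\Big)$$
has expectation at most one. Hence $\Xi:=\log\sum_gM_g$ satisfies $E\Xi\le\log|\mathcal G|$. Using $\log M_g\le\Xi$, $\psi^2\le|\psi|$ and $4.5\lambda\le\delta$, we obtain, for all $g$ at once,
$$\sum_t\psi_t(g)(W_{t+1}-\xi_{t+1})\le\frac{\log|\mathcal G|+\Xi}{\lambda}+\delta\sum_t|\psi_t(g)|.\tag{2.5}$$

Now let $g$ be the accurate expert, which may depend on the path. Write $y_t=g_t(A_t)-U_t$ and $b_{t+1}=(|v_{t+1}-V^*(X_{t+1})|-\eta)_+$. By (2.1) and (2.2),
$$W_{t+1}-\xi_{t+1}=Q^*(Z_t)-U_t+\gamma\big(v_{t+1}-V^*(X_{t+1})\big).\tag{2.6}$$
Since $\psi_t(g)y_t=|\psi_t(g)||y_t|$, it follows that
$$\psi_t(g)(W_{t+1}-\xi_{t+1})\ge|\psi_t(g)|\big(|y_t|-\delta-\gamma\eta\big)-\gamma I_tb_{t+1}.$$
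The definition of $\chi$ also gives
$$|\psi_t(g)|\big(|y_t|-\gamma\eta-2\delta\big)\ge I_t\big(|y_t|-\gamma\eta-3\delta\big)_+\ge I_t\big(|U_t-Q^*(Z_t)|-\gamma\eta-4\delta\big)_+.$$
Substitute these two bounds into (2.5) and take expectations. ∎

In (2.4), both the tolerance and the inherited excess are multiplied by exactly $\gamma$. This matters because we apply the lemma about $\log n$ times in succession, so a larger constant would change the exponent.

## 3 Algorithm and Weight-Based Implementation

### 3.1 Lifted Q-Measure-Learning

We stack $J$ rungs of increasing accuracy. Set $\eta_0=1$ and
$$\delta_j:=\frac{\gamma^j}{8j^2},\qquad \eta_j:=\gamma\eta_{j-1}+4\delta_j=\gamma^j\Big(1+\sum_{i\le j}\frac1{2i^2}\Big)\le2\gamma^j.$$
Rung $j$ uses the experts $\mathcal G_{\delta_j}$, resolution $\delta_j$ and input tolerance $\eta_{j-1}$. Its output tolerance in (2.4) is therefore $\eta_j$. The last term of (2.4) is at most
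$$C_j:=10K(8j^2)^{1+s}\gamma^{-j(1+s)}.\tag{3.1}$$

**Algorithm 1.** All flags equal one. When $X_t$ arrives, set $v_t^0=0$ and $\hat q_t^0=0$. Then, for $j=1,\dots,J$ in order:

1. If $t\ge1$, add to rung $j$ the atom $(Z_{t-1},U^j_{t-1})$ with weight $R_t+\gamma v_t^{j-1}-U^j_{t-1}$.
2. Compute $q_t^j$ from (2.3), and set $v_t^j=\max_aq_t^j(a)$.
3. Let $\hat q_t^j(a)$ be the projection of $q_t^j(a)$ onto $[\hat q_t^{j-1}(a)-\eta_{j-1},\ \hat q_t^{j-1}(a)+\eta_{j-1}]$.

Report $q_t=\hat q_t^J$.

### 3.2 Weight Representation

When the experts are fixed functions, a rung needs only its weights $w_t(g)$. The atoms can then be discarded once they have been used.

A rung may also be split into copies, each responsible for its own set of times or state-action pairs. Applying Lemma 1 to each copy and summing gives (2.4), with $\log|\mathcal G|$ replaced by its sum over the copies.

This makes the algorithm efficient for Hölder functions, the class treated in Wang (2026a). Suppose that $\mathbb X=[0,1]^d$ and $|Q^*(x,a)-Q^*(y,a)|\le|x-y|^\alpha$ with $\alpha\le1$. For rung $j$, partition the cube into $O(\delta_j^{-d/\alpha})$ cells of diameter at most $(\delta_j/2)^{1/\alpha}$. Give each cell and action one copy, whose experts are the constants on a grid of spacing $\delta_j$.

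Choose the smallest $J$ with $\gamma^J\le n^{-1/\beta}$, where $s=d/\alpha$ and $\beta=\max\{2+s,p\}$. Then (3.1) holds with $K=O(\log n)$, where constants may depend on $d$. Equation (2.3) is piecewise linear with $O(1/\delta_j)$ breakpoints. One step therefore takes $\tilde O(n^{1/\beta})$ operations, and the memory is $\tilde O(n^{(1+s)/\beta})$. Both are $o(n)$.

## 4 Convergence

### 4.1 Rate along the trajectory

**Theorem 1 (Error of Algorithm 1).** Suppose Assumptions 1 and 2 hold. Let $\beta:=\max\{2+s,p\}$, and take any $J$ with $\gamma^J\le n^{-1/\beta}$. Then, for every $\epsilon\in(0,1]$,
$$E\,\#\{t<n:\Delta_t>\epsilon\}\le CK\epsilon^{-\beta}\log^{3+2s}(2/\epsilon).\tag{4.1}$$
In particular, $\mathrm{Err}_n=\tilde O\big((K/n)^{1/\beta}\big)$.

**Remark 1.** For sup-norm covers, the right side of (4.1) does not depend on $n$. With $J=\infty$ and $q_t=\lim_j\hat q_t^j$, the proof applies to every $n$ at once. Hence $\Delta_t\to0$ almost surely, without any recurrence assumption.

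*Proof of Theorem 1.* Define
$$D_t^j:=\max_a\big(|q_t^j(a)-Q^*(X_t,a)|-\eta_j\big)_+,\qquad S_j:=E\sum_{t<n}\big(|U_t^j-Q^*(Z_t)|-\eta_j\big)_+,$$
with $D_t^0=S_0=0$. Since $D_t^j$ is $\mathcal H_t$-measurable, Assumption 1 gives
$$E\sum_{t<n}D_t^j\le S_j/c.\tag{4.2}$$

We have $|v_t^{j-1}-V^*(X_t)|\le\eta_{j-1}+D_t^{j-1}$. Apply Lemma 1, bound the term at time $n$ by $2$, and use $c=\gamma^p$. This yields
$$S_j\le\gamma^{1-p}S_{j-1}+C_j+2.$$
Both $p-1$ and $1+s$ are at most $\beta-1$, so
$$S_j\le\sum_{i\le j}\gamma^{-(p-1)(j-i)}(C_i+2)\le CKj^{3+2s}\gamma^{-j(\beta-1)}.\tag{4.3}$$

Next we combine the rungs. Fix $t$ and $a$, and suppress them in the notation. We claim that
$$|\hat q^j-Q^*|\le\eta_j+\sum_{i\le j}D^i.$$
This holds for $j=0$. If it holds for $j-1$, then $Q^*$ is within $\sum_{i<j}D^i$ of the interval in Step 3. Projection onto that interval is nonexpansive, and $|q^j-Q^*|\le\eta_j+D^j$. The claim follows.

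Step 3 also gives $|\hat q^J-\hat q^j|\le\sum_{i\ge j}\eta_i\le2\gamma^j/(1-\gamma)$. Thus, for every $j\le J$,
$$\Delta_t\le\frac{4\gamma^j}{1-\gamma}+\sum_{i\le j}D_t^i.$$

Let $j$ be the least integer with $8\gamma^j\le(1-\gamma)\epsilon$. If $j\le J$, Markov's inequality and (4.2) bound the left side of (4.1) by $2(c\epsilon)^{-1}\sum_{i\le j}S_i$. Then (4.3) gives (4.1). If $j>J$, then $\epsilon\le Cn^{-1/\beta}$, and the trivial bound $n$ suffices.

The bound on $\mathrm{Err}_n$ follows by integrating (4.1) over $\epsilon\ge(K/n)^{1/\beta}$, using $\Delta_t\le2$. ∎

### 4.2 A single policy under ergodicity

Suppose now that the behavior is a fixed Markov policy with $\pi_b(a|x)\ge c$. Let $P_b$ be the kernel of $(Z_t)$, and let $\mu_b$ be an invariant law with state marginal $\mu_X$. Assume that
$$\sup_z\|P_b^{\tau-1}(z,\cdot)-\mu_b\|_{\mathrm{TV}}\le1/n.$$
Under uniform ergodicity one may take $\tau=O(\log n)$.

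**Corollary 1.** If Assumption 2 holds with sup-norm covers, one can output a function $\hat q$ whose greedy policy $\hat\pi$ satisfies
$$E\|\hat q-Q^*\|_{L^\beta(\mu_b)}+E\int(V^*-V^{\hat\pi})\,d\mu_X=\tilde O\big((K\tau/n)^{1/\beta}\big).$$

*Proof.* Split every rung into $\tau$ copies according to $t\bmod\tau$. Theorem 1 then holds with $K\tau$ in place of $K$.

The weights used at time $t$ define a function $q_t$ on all of $\mathbb Z$, and they are $\mathcal H_{t-\tau+1}$-measurable. For $t\ge\tau$, the law of $Z_t$ given that history is within $1/n$ of $\mu_b$. Hence
$$\sum_{t<n}E\,\mu_b(|q_t-Q^*|>\epsilon)\le\tau+1+CK\tau\epsilon^{-\beta}\log^{3+2s}(2/\epsilon).$$
Let $\hat q$ be $q_t$ at a uniformly random $t<n$. Integrating against $\beta\epsilon^{\beta-1}d\epsilon$ over $\epsilon\ge1/n$ gives $E\|\hat q-Q^*\|^\beta_{L^\beta(\mu_b)}=\tilde O(K\tau/n)$.

For the policy, put $G(x)=V^*(x)-Q^*(x,\hat\pi(x))$. Then
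$$\|G\|_{L^\beta(\mu_X)}\le2c^{-1/\beta}\|\hat q-Q^*\|_{L^\beta(\mu_b)}.$$
By invariance, the state law after $h$ steps of $\hat\pi$ from $\mu_X$ is at most $c^{-h}\mu_X$. So, for every $h_0$,
$$\int(V^*-V^{\hat\pi})\,d\mu_X=\sum_{h\ge0}\gamma^hE^{\hat\pi}G(X_h)\le\sum_{h<h_0}(\gamma c^{-1/\beta})^h\|G\|_{L^\beta(\mu_X)}+\frac{2\gamma^{h_0}}{1-\gamma}.$$
Since $\gamma c^{-1/\beta}\le1$, it suffices to take $h_0=\lceil\log n/\log(1/\gamma)\rceil$. ∎

## 5 Regret

We now let the learner choose the actions.

**Theorem 2 (Regret under realizability).** Suppose Assumption 2 holds, and let $\beta':=\max\{2+s,p+1\}$. If $\beta'>2$, there is an agent with
$$\mathrm{Reg}_n=\tilde O\big(K^{1/\beta'}n^{1-1/\beta'}\big).$$

**Remark 2.** The case $\beta'=2$ occurs only when $s=0$ and $\gamma\le1/m$. Applying the theorem with arbitrarily small $s>0$ then gives the exponent $1/2$, up to an arbitrarily small loss.

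Each step trains one rung and explores only the actions that look nearly optimal at that rung's accuracy. Coarse rungs are costly to train, so they are selected rarely. A step on rung $j$ is followed with probability $\gamma$ by a step on rung $j-1$, which checks the value that was just bootstrapped.

### 5.1 The agent

We may assume $n>K$. Let $J$ be least with $\gamma^J\le(K/n)^{1/\beta'}$. Put
$$\theta:=\frac{1-\gamma}{2J^2},\qquad\Gamma:=\gamma^{1-\beta'}=\max\{m,\gamma^{-1-s}\}.$$
Since $\gamma\Gamma>1$, there is a least integer $\ell\ge1$ with
$$\frac{2m}{\theta}\sum_{r>\ell}(\gamma\Gamma)^{-r}\le\frac1J.\tag{5.1}$$
It satisfies $\gamma^{-\ell}\le CJ^{3/(\beta'-2)}$.

The rung to be trained is a Markov chain $L_t\in\{1,\dots,J\}$ with $L_{-1}=J$. For $i<J$, its transition probabilities are
$$T(j,i)=\begin{cases}\gamma,&i=j-1,\\ \theta\gamma^{j-i},&i\le j-2,\\ \theta\gamma^{J-i},&i\ge j.\end{cases}$$
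The remaining mass, which is at least $(1-\gamma)/2$, goes to $J$. In particular, $T(j,i)\ge\theta\gamma^{J-i}$ for all $i,j$.

Rung $j$ has flags $I_t=\mathbf 1\{L_t=j\}$. When $X_t$ arrives, the rungs are processed in increasing order. Rung $j$ first adds its pending atom, if it has one, using the input $v_t^{j-1}$. It then computes $q_t^j$.

The candidate actions are $\mathbb A_t^j=\mathbb A$ for $j\le\ell$, and otherwise
$$\mathbb A_t^j:=\Big\{a\in\mathbb A_t^{j-1}:\ q_t^{j-\ell}(a)\ge\max_{a'\in\mathbb A_t^{j-1}}q_t^{j-\ell}(a')-2\eta_{j-\ell}\Big\}.$$
The values passed between rungs are $v_t^0=0$ and $v_t^j=\max_{a\in\mathbb A_t^j}q_t^j(a)$. After computing all of these, the agent draws $L_t$ and plays a uniformly random action from $\mathbb A_t^{L_t}$.

### 5.2 Analysis

In this section, the maximum defining $D_t^j$ is restricted to $\mathbb A_t^j$, and the sum defining $S_j$ is restricted to times with $L_t=j$. Put $\Sigma_t^j:=2\sum_{i\le j-\ell}D_t^i$.

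**Lemma 2.** For all $t$, all $j\ge1$ and all $a\in\mathbb A_t^j$,
$$|v_t^j-V^*(X_t)|\le\eta_j+D_t^j+\Sigma_t^j,\qquad V^*(X_t)-Q^*(X_t,a)\le8\gamma^{j-\ell}+\Sigma_t^j.$$
Moreover, $P(L_t=j)\le3\gamma^{J-j}$.

*Proof.* Suppress $t$ and $X_t$. For $j\le\ell$, the two inequalities are immediate. For $j>\ell$, write $q,\eta,D$ for $q^{j-\ell},\eta_{j-\ell},D^{j-\ell}$. Then $|q-Q^*|\le\eta+D$ on $\mathbb A^{j-1}\subset\mathbb A^{j-\ell}$.

Let $a^\circ$ and $\hat a$ maximize $Q^*$ and $q$ on $\mathbb A^{j-1}$, respectively. Note that $\hat a\in\mathbb A^j$. If $a^\circ\notin\mathbb A^j$, then $q(\hat a)>q(a^\circ)+2\eta$, so $Q^*(\hat a)\ge Q^*(a^\circ)-2D$. By induction,
$$\max_{\mathbb A^j}Q^*\ge V^*-\Sigma^j,$$
which gives the first inequality.

Every $a\in\mathbb A^j$ has $q(a)\ge q(a^\circ)-2\eta$. Hence $Q^*(a)\ge Q^*(a^\circ)-4\eta-2D\ge V^*-4\eta-\Sigma^j$, which gives the second.

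For the last claim, let $u_j=(1+1/J)^{J-j}\le3$. We show by induction on $t$ that $P(L_t=j)\le u_j\gamma^{J-j}$. This is clear for $t=-1$ and for $j=J$. For $i<J$,
$$P(L_{t+1}=i)\le\gamma^{J-i}\Big(u_{i+1}+\theta\sum_{j\ge i+2}u_j+\theta\Big)\le\gamma^{J-i}u_{i+1}(1+\theta J)\le\gamma^{J-i}u_i.\qquad∎$$

*Proof of Theorem 2.* The quantity $D_t^i$ is determined before $L_t$ and $A_t$ are drawn. Therefore
$$E\sum_{t<n}T(L_{t-1},i)\,D_t^i\le mS_i.\tag{5.2}$$
By Lemmas 1 and 2, and then (5.2),
$$\begin{aligned}S_j&\le C_j+2+\gamma\,E\sum_{1\le t<n}\mathbf 1\{L_{t-1}=j\}\big(D_t^{j-1}+\Sigma_t^{j-1}\big)\\&\le C_j+2+mS_{j-1}+\frac{2m}{\theta}\sum_{i<j-\ell}\gamma^{i-j}S_i.\end{aligned}$$

Let $\sigma_j=\max_{i\le j}S_i/\Gamma^i$. Dividing by $\Gamma^j$ and using (3.1) and (5.1) gives
$$\sigma_j\le(1+1/J)\sigma_{j-1}+CKJ^{2+2s}.$$
Hence $\sigma_J\le CKJ^{3+2s}$.

Finally, apply Lemma 2, and then (5.2) with $T(\cdot,i)\ge\theta\gamma^{J-i}$:
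$$\begin{aligned}\mathrm{Reg}_n&\le n\sum_{j\le J}3\gamma^{J-j}\cdot8\gamma^{j-\ell}+2\sum_{i\le J}E\sum_{t<n}D_t^i\\&\le24nJ\gamma^{J-\ell}+\frac{2m}{\theta}\sum_{i\le J}\gamma^{i-J}S_i\\&\le24nJ\gamma^{J-\ell}+\frac{2mJ}{\theta}\sigma_J\Gamma^J.\end{aligned}$$
Here $J\le C\log n$, $\gamma^J\le(K/n)^{1/\beta'}$ and $\Gamma^J\le C(n/K)^{1-1/\beta'}$. Both terms have the stated order. ∎

## 6 Optimality of the Exponents

**Definition 2.** A class $\mathcal F_0$ of measurable functions $\mathbb X\to[-1,1]$ is *$s$-rich* if the following hold.

1. It is convex and symmetric, and contains a nonzero constant.
2. The range of some member contains an interval $[0,b]$ with $b>0$.
3. For some $c_0>0$ and all small $\delta$, there are $N\ge c_0\delta^{-s}$ points on which $\mathcal F_0$ attains every pattern in $\{-\delta,\delta\}^N$.

Write $\mathcal F_0^{\mathbb A}$ for the functions $f$ with $f(\cdot,a)\in\mathcal F_0$ for all $a$.

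The Hölder ball of Section 3.2 is $(d/\alpha)$-rich, as a grid of spacing $(2\delta)^{1/\alpha}$ shows. On the unit ball of $\ell_2$, the class
$$\mathcal L:=\{x\mapsto\vartheta_0+\langle\vartheta,x\rangle:\ |\vartheta_0|+\|\vartheta\|\le1\}$$
is $2$-rich, as orthonormal points show. The class $\mathcal L^{\mathbb A}$ lies in the ball of radius $\sqrt{2m}$ for the kernel $\mathbf 1\{a=a'\}(1+\langle x,x'\rangle)/2$.

**Theorem 3 (Lower bounds).** Let $\mathcal F_0$ be $s$-rich and let $n$ be sufficiently large. Constants may depend on $\mathcal F_0$.

1. For every estimator, some MDP with $Q^*\in\mathcal F_0^{\mathbb A}$ has $\mathrm{Err}_n\ge C^{-1}n^{-1/\max\{2+s,p\}}$. The behavior is a known Markov policy satisfying Assumption 1, and its chain is uniformly ergodic.
2. For every agent, some MDP with $Q^*\in\mathcal F_0^{\mathbb A}$ has $\mathrm{Reg}_n\ge C^{-1}n^{1-1/(2+s)}$.
3. There is a class $\mathcal F\subset\mathcal L^{\mathbb A}$ with $|\mathcal F|\le n$ such that, for every agent, some MDP with $Q^*\in\mathcal F$ has $\mathrm{Reg}_n\ge C^{-1}(n/\log n)^{1-1/(p+1)}$.

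**Remark 3.** Theorem 1 is therefore sharp for every rich class with matching entropy. For Hölder $Q^*$, the regression rate survives without state coverage exactly when $c\ge\gamma^{2+d/\alpha}$.

Theorem 2 is sharp for kernel balls, and in the worst case over classes with exponent $s$ and $K=O(\log n)$. Particular classes can admit smaller regret through optimism, as in the episodic Lipschitz setting of Sinclair et al. (2019).

*Proof of Theorem 3.* Given a transition kernel and a function $f$ with $|f|\le(1-\gamma)/4$, define the mean reward
$$r_f(z):=f(z)-\gamma E\big[\max_af(X_1,a)\mid Z_0=z\big].$$
Then $|r_f|\le(1-\gamma)/2$ and $Q^*=f$. Scaling $\mathcal F_0$ by $(1-\gamma)/4$ preserves richness, so we may assume that its members obey this bound. For estimation, the behavior plays action $1$ with probability $c$ and the other actions with equal probabilities.

**The regression term.** Take points $y_1,\dots,y_N$ and functions $\varphi_\sigma$ with $\varphi_\sigma(y_i)=\sigma_i\delta$, for $\sigma\in\{\pm1\}^N$. Set $f_\sigma(\cdot,1)=\varphi_\sigma$ and $f_\sigma(\cdot,a)=-\varphi_\sigma$ for $a\ne1$. States are independent and uniform on the $N$ points. Rewards take the values $\pm(1-\gamma)$ and have mean $r_{f_\sigma}$, which equals $f_\sigma-\gamma\delta$ on those points.

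Flipping $\sigma_i$ changes the observed reward law only at $y_i$. The Kullback–Leibler divergence between the two laws of the history is thus at most $Cn\delta^2/N\le Cn\delta^{2+s}$. Take $\delta$ to be a small multiple of $n^{-1/(2+s)}$. By Pinsker's inequality, the probability of any event then changes by at most $1/2$.

The state $X_t$ is independent of the earlier data. So, for uniform $\sigma$, any guess of the sign at $X_t$ is wrong with probability at least $1/4$. A wrong sign of $q_t(1)$ gives error at least $\delta$, and a wrong action gives regret $2\delta$. This proves part 2 and the bound $C^{-1}n^{-1/(2+s)}$ in part 1.

**The exploration term for estimation.** Take $\varphi\in\mathcal F_0$ whose range contains $[0,b]$. Let $h$ be least with $nc^{h+1}\le1/4$. Choose states $x_0,\dots,x_h$ with $\varphi(x_j)=b\gamma^j$, and start at $x_h$.

For $j\ge1$, action $1$ moves $x_j$ to $x_{j-1}$. Every other state-action pair leads to $x_h$. Each step therefore reaches $x_h$ with probability at least $1-c\ge1/2$, so the chain is uniformly ergodic.

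Compare the zero-reward model with the model having deterministic rewards $r_f$, where
$$f(\cdot,1)=\varphi,\qquad f(\cdot,a)\equiv b\gamma^{h+1}\quad(a\ne1).$$
For large $n$, this $f$ belongs to $\mathcal F_0^{\mathbb A}$. On the states $x_j$, the reward $r_f$ vanishes except at $(x_0,1)$. That pair is played before time $n$ with probability at most $nc^{h+1}\le1/4$.

Thus, at each $t<n$, with probability at least $1/4$ the state is $x_h$ and the two models have produced identical data. Their values at $(x_h,1)$ differ by $b\gamma^h$. One of them consequently has
$$\mathrm{Err}_n\ge b\gamma^h/8\ge b(4n)^{-1/p}/8.$$
This completes part 1.

**The exploration term for regret.** Let $h$ be the largest integer with $M:=m^h\le(n/\log n)^{p/(p+1)}$. The states form an $m$-ary tree of depth $h$, and the run starts at the root. Actions select children, and every action at a leaf returns to the root.

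Call action $1$ at a leaf a *gamble*. A gamble pays $b$ at one hidden leaf $x^\star$ and $-b$ at all other leaves, where $b>0$ is chosen below. All other rewards are zero.

The root has value $V=b\gamma^h/(1-\gamma^{h+1})$. At a node $x$ of depth $j$,
$$Q^*(x,a)=\gamma^{h+1-j}V+\begin{cases}b\gamma^{h-j}\,\mathbf 1\{\text{child }a\text{ of }x\text{ is on the path to }x^\star\},&j<h,\\ b\,\mathbf 1\{a=1\}\big(2\cdot\mathbf 1\{x=x^\star\}-1\big),&j=h.\end{cases}$$

Embed this node as $(e_x+e'_j)/\sqrt2$, using orthonormal vectors. Then $Q^*(\cdot,a)$ is linear. It has at most two nonzero coefficients per depth, each of size at most $Cb\gamma^{h-j}$. For a small constant $b$, its coefficient vector has norm at most $(1-\gamma)/4$. Send all other points of the unit ball to the root and give them the rewards $r_f$, where $f$ is this linear function. We obtain $M\le n$ members of $\mathcal L^{\mathbb A}$.

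Fix the agent's random seed and run it in the auxiliary environment where all gambles pay $-b$. The true run agrees with this one until $x^\star$ is gambled on. There are two cases.

- The auxiliary run makes at least $\lfloor M/4\rfloor$ gambles. For at least three quarters of the choices of $x^\star$, the first $\lfloor M/4\rfloor$ gambles all fail. Each costs regret $b$.
- The auxiliary run makes fewer gambles. At each visit to the root, at least $M-M/4-M/m\ge M/4$ leaves are never gambled on and do not lie below the chosen child. For each such $x^\star$, that visit costs regret $b\gamma^h$.

Averaging over $x^\star$ and the seed gives regret at least $\frac b{16}\min\{M,\ n\gamma^h/(h+1)\}$. Since $\gamma^h=M^{-1/p}$, part 3 follows. ∎

## 7 Polynomial-Time Learning with Kernels

The covers in Proposition 2.1 are exponentially large. We avoid them by using polynomial tests, all of which can be controlled through the spectra of two operators.

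**Theorem 4 (Kernel classes in polynomial time).** Let $\kappa$ be as in Proposition 2.1 and suppose $\|Q^*\|_\kappa\le B$. Let $k$ be the smallest even integer greater than $p$, so that $k\le p+2$.

1. Under Assumption 1, there is an estimator with $\mathrm{Err}_n\le C(1+B)(\log n/n)^{1/(k+2)}$.
2. There is an agent with $\mathrm{Reg}_n\le C(1+B)\,n\,(\log n/n)^{1/(k+3)}$.

Both use $\mathrm{poly}(n,m,k)$ arithmetic operations and kernel evaluations. Neither needs to know $B$.

**Remark 4.** The theorem covers linear features in any dimension. It also covers the Gaussian kernels of Wang (2026a) at any fixed bandwidth. When $Q^*$ lies in the kernel's Hilbert space, there is no smoothing bias.

### 7.1 Spectral reconstruction

Let $\phi$ be the feature map of $\kappa$, and define
$$\Psi(z,u):=\big((1,u,\phi(z))/\sqrt3\big)^{\otimes k/2}.$$
Then $\|\Psi\|\le1$, and
$$\langle\Psi(z,u),\Psi(z',u')\rangle=\Big(\frac{1+uu'+\kappa(z,z')}{3}\Big)^{k/2}.$$

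We keep the notation (2.2), but the learner now bootstraps from itself: $v_t=\max_aq_t(a)$. Write $\Psi_r=\Psi(Z_r,U_r)$.

**Algorithm 2.** Fix $\lambda\in(0,1/8]$. At time $t$, form
$$\Lambda_t^\pm:=\sum_{r<t,\ r\equiv t\ (\mathrm{mod}\ 2)}I_r\log(1\pm\lambda W_{r+1})\,\Psi_r\otimes\Psi_r,$$
$$F_t(a,u):=\big\langle\Psi((X_t,a),u),\ (e^{\Lambda_t^+}-e^{\Lambda_t^-})\,\Psi((X_t,a),u)\big\rangle.$$
Set $q_t(a)=1$ if $F_t(a,1)\ge0$. Otherwise set $q_t(a)=-1$ if $F_t(a,-1)\le0$. In the remaining case, use bisection to find $q_t(a)$ with $|F_t(a,q_t(a))|\le1/2$.

The parity restriction ensures that all weights used at time $t$ are already known. In all three cases,
$$(y-q_t(a))\,F_t(a,q_t(a))\le1\qquad\text{for every }y\in[-1,1].\tag{7.1}$$

The operators have rank at most $n$, so $F_t$ can be computed from the Gram matrix of the atoms. Appendix B shows that $e^{\Lambda_t^\pm}\preceq3n\,\mathrm{Id}$. Thus $F_t(a,\cdot)$ is a polynomial of degree at most $k$ that is bounded by $3n$ on $[-1,1]$. By Markov's inequality for polynomials it is $3nk^2$-Lipschitz, so $O(\log(nk))$ bisection steps suffice.

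**Proposition 7.1 (Spectral control of the lifted measure).** On every path, for every vector $w$ and both signs,
$$\sum_{t<n}I_t\big(\pm\lambda W_{t+1}-4\lambda^2\big)\langle w,\Psi_t\rangle^2\le2\|w\|^2\log(3n).$$

The proof is in Appendix B.

### 7.2 Analysis

The next lemma combines Proposition 7.1 with a contraction in the $k$-th moment. It is an analogue, for control and without stationarity, of the mean-square argument of Tsitsiklis and Van Roy (1997).

**Lemma 3.** Suppose $\bar c\in(\gamma^k,1]$ and
$$P(I_{t+1}=1,\ A_{t+1}=a\mid\mathcal H_{t+1})\ge\bar c\,I_t\qquad\text{for all }t,a.$$
Put $\rho=\gamma\bar c^{-1/k}<1$. Fix $\varepsilon\in(0,1]$, and run Algorithm 2 with $\lambda=(1-\rho)\varepsilon/8$. Define
$$e_t=Q^*(Z_t)-U_t,\qquad S=E\sum_{t<n}I_te_t^k,\qquad N=E\sum_{t<n}I_t.$$
Then
$$S\le N\varepsilon^k+C(1+B)^k\varepsilon^{-2}\log(3n),$$
where $C$ depends only on $k$ and $\rho$.

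*Proof.* The two functions $(Q^*(z)-u\pm\varepsilon)(Q^*(z)-u)^{k/2-1}$ have the form $\langle w_\pm,\Psi(z,u)\rangle$, with
$$\|w_\pm\|^2\le\Theta:=(6+3B^2)^{k/2}.$$
At $(Z_t,U_t)$, the difference of their squares is $4\varepsilon e_t^{k-1}$. The sum of their squares is
$$2(e_t^k+\varepsilon^2e_t^{k-2})\le2(2e_t^k+\varepsilon^k).$$
Apply Proposition 7.1 to $w_+$ with the plus sign and to $w_-$ with the minus sign. Adding and dividing by $4\varepsilon\lambda$ gives
$$E\sum_{t<n}I_tW_{t+1}e_t^{k-1}\le\frac{1-\rho}{4}(2S+N\varepsilon^k)+\frac{8\Theta\log(3n)}{(1-\rho)\varepsilon^2}.\tag{7.2}$$

For a lower bound, use (2.6) and $|v_{t+1}-V^*(X_{t+1})|\le\Delta_{t+1}$. The left side of (7.2) is at least
$$S-\gamma E\sum_{t<n}I_t|e_t|^{k-1}\Delta_{t+1}.$$
By Young's inequality,
$$\gamma|e_t|^{k-1}\Delta_{t+1}\le\rho\Big(\frac{k-1}{k}e_t^k+\frac{\bar c}{k}\Delta_{t+1}^k\Big).$$
The hypothesis gives $\bar c\,E[I_t\Delta_{t+1}^k]\le E[I_{t+1}e_{t+1}^k]$. Bounding the term at time $n$ by $2^k$, we find that the left side of (7.2) is at least $(1-\rho)S-2^k$. Rearranging proves the lemma. ∎

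*Proof of Theorem 4.* We may assume that $n$ is large.

For part 1, take $I_t\equiv1$, $\bar c=c$ and $\varepsilon=(\log n/n)^{1/(k+2)}$. Lemma 3 gives
$$c\sum_{t<n}E\Delta_t^k\le S\le C(1+B)^kn\varepsilon^k.$$
The result follows from Jensen's inequality.

For part 2, let $\omega=(1+m\gamma^k)/2<1$ and $\varepsilon=(\log n/n)^{1/(k+3)}\le\omega$. Start with $I_{-1}=0$. After computing $q_t$, set $I_t=1$ with probability $\omega$ if $I_{t-1}=1$, and with probability $\varepsilon$ otherwise. Play a uniformly random action when $I_t=1$ and a greedy action when $I_t=0$.

Lemma 3 applies with $\bar c=\omega/m>\gamma^k$. Since $P(I_t=1)\le\omega P(I_{t-1}=1)+\varepsilon$, we have $N\le n\varepsilon/(1-\omega)$. Therefore
$$\frac{\varepsilon}{m}\sum_{t<n}E\Delta_t^k\le S\le C(1+B)^kn\varepsilon^{k+1}.$$
A greedy step has regret at most $2\Delta_t$, and an exploring step has regret at most $2$. Hence
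$$\mathrm{Reg}_n\le2N+2\sum_{t<n}E\Delta_t\le C(1+B)n\varepsilon.\qquad∎$$

# Appendices

## A Proof of Proposition 2.1

Fix $f$ in the class and a state sequence. Visit the pairs $z=(X_t,a)$ in lexicographic order of $(t,a)$, starting from the function $g=0$. While $|f(z)-g(z)|>\delta$, replace $g$ by $g+\sigma\delta\kappa(z,\cdot)$, where $\sigma$ is the sign of $f(z)-g(z)$. Then output $g(z)$, clipped to $[-1,1]$.

Every output is within $\delta$ of $f$. Each update lowers $\|f-g\|_\kappa^2$ by at least $2\delta^2-\delta^2=\delta^2$, so there are at most $B^2/\delta^2$ updates.

Given the list of triples $(t,a,\sigma)$ at which updates occur, the outputs at time $t$ depend only on $X_0,\dots,X_t$. Each list therefore defines an expert. There are at most $(2m(n+1)+1)^{B^2/\delta^2}$ lists. ∎

## B Proof of Proposition 7.1

We use the Golden–Thompson inequality: $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric matrices $A,A'$.

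Fix a path and a parity. Work in the span of $\Psi_0,\dots,\Psi_{n-1}$, which has dimension at most $n$. The operators $\Lambda_t^\pm$ vanish on its orthogonal complement.

Let $M=\Psi_t\otimes\Psi_t$, so that $0\preceq M\preceq\mathrm{Id}$. By convexity, $e^{xM}\preceq\mathrm{Id}+(e^x-1)M$ for every real $x$. When $I_t=1$, taking $x=\log(1\pm\lambda W_{t+1})$ gives
$$\operatorname{tr}e^{\Lambda_{t+2}^\pm}\le\operatorname{tr}e^{\Lambda_t^\pm}\pm\lambda W_{t+1}\langle\Psi_t,e^{\Lambda_t^\pm}\Psi_t\rangle.$$

Add the two inequalities. The sum of the traces increases by at most $\lambda W_{t+1}F_t(A_t,U_t)$. This is at most $\lambda$, by (7.1) with $y=R_{t+1}+\gamma v_{t+1}$.

The sum of the traces starts at no more than $2n$, so it never exceeds $3n$. Hence $\Lambda_t^\pm\preceq\log(3n)\,\mathrm{Id}$ throughout, on the whole Hilbert space. For the final operators of this parity, this gives
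$$\sum_tI_t\log(1\pm\lambda W_{t+1})\langle w,\Psi_t\rangle^2\le\|w\|^2\log(3n),$$
where the sum runs over the times $t<n$ of that parity.

Finally, $\log(1\pm\lambda W_{t+1})\ge\pm\lambda W_{t+1}-4\lambda^2$. Adding the bounds for the two parities completes the proof. ∎
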